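# Reweighting Beyond VC Classes Requires Tempered Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. showed that weighting samples by their margin, or by their inverse variance, improves the risk bounds of empirical risk minimization (ERM) on large-margin or low-variance regions when the hypothesis class has finite dimension. We determine how far reweighting can go for classes of polynomial entropy, by computing its worst-case risk up to constants as a function of the weight rule. The margin and the inverse variance are polynomially suboptimal, and can be polynomially worse than no weights. On a Sobolev ball of smoothness $s$ in dimension $d$, the weight $\sigma^{-4s/(2s+d)}$ is minimax at all variance levels at once, for arbitrary designs and variance functions, and it is essentially the only such rule. In classification with entropy exponent $\rho$ and minimum margin $\gamma$, the margin raised to the power $(1-\rho)/(1+\rho)$ is within a factor $\log(1/\gamma)$ of minimax at all levels. We construct one problem on which every weight function loses this factor, although a proper estimator of a different form does not.

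## 1 Introduction

Given i.i.d. samples $z_i=(x_i,y_i)$, a class $\mathcal F$, a loss $\ell$ and a weight function $w$, weighted ERM returns

$$\hat f_w\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n w(x_i)\,\ell(f;z_i).\tag{1}$$

Zhang et al. [1] take $w=\omega$, where $\omega(x)\in[\gamma,1]$ is the margin in classification and the inverse variance in regression. They bound the excess risk on the level sets of $\omega$,

$$\mathcal E_c(f)\triangleq\mathbb E\big[(\ell(f;z)-\ell(f^*;z))\,\mathbf 1\{\omega(x)\ge c\}\big].\tag{2}$$

Dividing by $P(\omega\ge c)$ gives the conditional excess risk, and $\mathcal E_\gamma$ is the ordinary excess risk.

For a class of VC dimension $D$, they prove $\mathcal E_c(\hat f_\omega)=\tilde O(D/(nc))$ for all $c$ at once. The usual bound for ERM is $\tilde O(D/(n\gamma))$. Thus a single fit is nearly minimax at every level, and nothing is lost at $c=\gamma$. They conclude that the margin is an optimal weight, and they name Tsybakov noise and smooth nonparametric targets as directions for extension.

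We show that both conclusions fail for richer classes. Let $r(t)$ be the minimax risk at level $t$, and let $w=\varphi(\omega)$. By fitting noise at level $t$, a hypothesis can lower the objective (1) by about $\varphi(t)r(t)$. This gain can pay for errors at any other level, so good weights must keep $\varphi(t)r(t)$ constant in $t$. For VC classes $r(t)\propto1/t$, which gives the weights of [1]. Under polynomial entropy $r(t)\propto t^{-\theta}$ with $\theta<1$, which gives the *tempered* weight $\omega^\theta$.

**Contribution.** Table 1 summarizes the rates.

- We compute the worst-case value of (2), up to constants, for general weight rules (Theorems 4.1 and 4.5). The weights of [1] improve on ERM for $c\gg\gamma^\theta$ and are worse for $c\ll\gamma^\theta$. They also lose a power of $n$ under Tsybakov noise (Corollary 1).
- In classification, the best simultaneous guarantee available to any weight function is $\Theta(\log(1/\gamma))$ times the minimax risk (Theorem 4.2). This holds even for weights chosen with knowledge of the distribution. The factor is a cost of reweighting and can be avoided by another estimator (Theorem 4.3).
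- On Sobolev balls, tempered weights lose no logarithm (Theorem 4.4). Inverse-variance weights can be inconsistent where ERM is minimax, and no choice of penalty makes them optimal at all levels (Theorem 4.6).
- The regression upper bound rests on an inequality for Sobolev leverage scores that holds for every measure (Lemma 3).

| Weight | Classification | Regression |
|---|---|---|
| | $\theta=\frac{1-\rho}{1+\rho}$, $\ r(c)=n^{-1/(1+\rho)}c^{-\theta}$ | $\theta=\frac{2s}{2s+d}$, $\ r(c)=(nc)^{-\theta}$ |
| $1$ (ERM) | $r(\gamma)$ | $r(\gamma)$ |
| $\omega$, as in [1] | $\min\{r(1)/c,\sqrt{r(1)}\}$ | $\min\{r(1)/c,1\}$ |
| $\omega^\theta$ | $r(c)\log(1/\gamma)$ † | $r(c)$ |
| Minimax | $r(c)$ | $r(c)$ |

*Table 1. Order of the worst-case expectation of $\mathcal E_c$. The entry † is always an upper bound, and is attained whenever it is at most $c$.*

## 2 Related Work

**Empirical risk minimization.** Under polynomial bracketing entropy, the unconditional rates are due to Tsybakov [2] and to Massart and Nédélec [3]. In particular, the benchmark $r(c)$ at a single level is theirs. Hanneke, Wang and Xu [4] obtain optimal unconditional rates for VC classes under Tsybakov noise. That ERM can be drawn toward a rich but distant part of a class is familiar from Birgé and Massart [5] and Chatterjee [6]. Our classification examples use this effect across many margin levels.

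**Weighted least squares.** The closest negative result is Theorem 3 of Ma, Pathak and Wainwright [7]. For a specially constructed kernel, they show that least squares over a Hilbert ball can be inconsistent under covariate shift, while a tuned penalty is nearly optimal. Reweighting acts like such a shift, and our inconsistency example has the same mechanism. Theorem 4.5 gives matching bounds for every weight rule on the standard Sobolev ball. Theorem 4.6 shows that tuning the penalty does not solve the present problem.

Long [8] shows that inverse-variance weights can hurt in misspecified linear models. All our models are well specified. Fractional powers of the variance were proposed by Seitzer et al. [9] on empirical and optimization grounds. For a fixed smooth design density and variance, our regression exponent can be guessed from Silverman's equivalent kernel [10]. Pauwels, Bach and Vert [11] give the corresponding pointwise asymptotics for leverage scores. Lemma 3 is an integrated, non-asymptotic counterpart that needs no density.

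**Guarantees on several regions.** Fast rates on a family of groups are studied by Sun et al. [12]. The estimator in Theorem 4.3 is the scaled minimax regret method of Agarwal and Zhang [13], applied to level sets. We use it only as a benchmark.

## 3 A Road Map

**Notation.** $P$ and $P_n$ denote population and empirical averages. Constants in $\lesssim,\gtrsim,\asymp$ depend only on $(\rho,A)$ in classification, also on $\alpha$ in Corollary 1, and on $(s,d)$ in regression. We set $\Lambda/0=\infty$ for $\Lambda>0$. All results hold for every measurable choice of minimizer.

**Problem setup.** A *weight rule* is a bounded measurable function $\varphi:[\gamma,1]\to[0,\infty)$ that is not identically zero. We write $\hat f_\varphi$ for (1) with $w=\varphi(\omega)$. The learner is given $\omega$ exactly, so none of the lower bounds comes from estimating the weights.

**Definition 1 (Classification model).** Let $y\in\{\pm1\}$, let $\ell$ be the 0–1 loss, and let $\omega(x)=|\mathbb E[y\mid x]|$. Fix $\rho\in(0,1)$ and a constant $A$ that is sufficiently large in terms of $\rho$. The model $\mathcal C_\gamma$ consists of the pairs $(\mathcal F,P)$ such that $\mathcal F$ is countable and contains the Bayes classifier $f^*$, $\omega\ge\gamma$, and

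$$\log N_{[\,]}(\delta)\le A\delta^{-\rho}\qquad(0<\delta\le1).\tag{3}$$

Here $N_{[\,]}(\delta)$ is the least number of pairs of sets $B\subseteq B'$, with $P(B'\setminus B)\le\delta$, needed to bracket all sets $\{f=1\}$, $f\in\mathcal F$. We take $\gamma=2^{-m}\ge n^{-1/2}$ with $m\ge1$ an integer, and put $t_j=2^{-j}$.

**Definition 2 (Regression model).** Let $\ell$ be the squared loss and let $s>d/2$ be an integer. Let $H$ be the Sobolev space on $[0,1]^d$ with $\|f\|_H^2=\sum_{|\alpha|\le s}\|\partial^\alpha f\|_2^2$, and let $\mathcal F$ be its unit ball. The model $\mathcal R_\gamma$ consists of all $P$ with

$$f^*(x)=\mathbb E[y\mid x]\in\mathcal F,\qquad \omega(x)=1/\mathrm{Var}(y\mid x)\in[\gamma,1].$$

The law of $x$ is arbitrary and $\omega$ is only assumed measurable. We take $\gamma\ge1/n$.

In each model, $\theta$ and $r$ are as in Table 1. For one prescribed level $c$, discarding the samples with $\omega<c$ already attains $r(c)$. The question, as in [1], is what one fit can do at all levels. The argument has two parts.

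- We bound the total gain $\Lambda$ from fitting noise. In classification it is the *sum* of $\varphi(t)r(t)$ over dyadic levels. On a Sobolev ball it is the *supremum*, because the levels compete for the volume of the cube.
- We construct problems in which a constant fraction of $\Lambda$ is spent on errors at a chosen level $u$. This produces a risk of order $\Lambda/\varphi(u)$, up to the trivial maximum.

## 4 Main Results

### 4.1 Classification with/without margin condition

**Theorem 4.1 (Risk of a weight rule in classification).** *Let $\varphi$ be nondecreasing with $\varphi(1)\le2\varphi(1/2)$, and put $\Lambda=\sum_{j=1}^m\varphi(t_j)r(t_j)$. For every $c\in[\gamma,1]$,*

$$\sup_{\mathcal C_\gamma}\mathbb E\,\mathcal E_c(\hat f_\varphi)\asymp\sup_{u\in[c,1]}\min\Big\{u,\frac{\Lambda}{\varphi(u)}\Big\}.$$

For $\varphi(t)=1$, $t$ and $t^\theta$, the sum $\Lambda$ has order $r(\gamma)$, $r(1)$ and $m\,r(1)$ respectively. This gives the classification column of Table 1.

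The next theorem shows that the factor $m=\log_2(1/\gamma)$ remains when the weight is an arbitrary function of $x$ tailored to the problem.

**Theorem 4.2 (The limit of reweighting).** *On every pair in $\mathcal C_\gamma$, the weight $w=\omega^\theta$ satisfies*

$$\mathbb E\sup_{c\in[\gamma,1]}\frac{\mathcal E_c(\hat f_w)}{r(c)}\lesssim\log(1/\gamma).$$

*Conversely, let $m$ exceed a constant depending on $\rho$, and let $n\ge\gamma^{-2}$. There is one pair $(\mathcal F,P)\in\mathcal C_\gamma$, with $\mathcal F$ finite, such that for every positive function $w$,*

$$\sup_{c\in[\gamma,1]}\frac{\mathcal E_c(\hat f_w)}{r(c)}\gtrsim\log(1/\gamma)$$

*with probability at least a universal constant $p_0>0$.*

The weight may depend on $\mathcal F$, on $P$, or on an independent sample as in [1]. Positivity only prevents a favorable tie-breaking rule from selecting $f^*$.

To see that the logarithm is avoidable, let $L_j(f)=P_n[\ell(f;z)\mathbf 1\{\omega\ge t_j\}]$ and define

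$$\tilde f\in\arg\min_{f\in\mathcal F}\ \max_{1\le j\le m}\frac{L_j(f)-\min_{g\in\mathcal F}L_j(g)}{r(t_j)}.\tag{4}$$

**Theorem 4.3 (Minimax benchmark).** *On $\mathcal C_\gamma$, we have $\mathbb E\sup_c\mathcal E_c(\tilde f)/r(c)\lesssim1$. For each $c\in[\gamma,1/2]$, every estimator that is given $\mathcal F$, $\omega$ and the law of $x$ has $\sup_{\mathcal C_\gamma}\mathbb E\,\mathcal E_c\gtrsim r(c)$.*

We now drop the minimum margin.

**Corollary 1 (Tsybakov noise).** *Fix $\alpha>0$. In Definition 1, replace $\omega\ge\gamma$ by the condition $P(\omega\le t)\le(2t)^\alpha$ for all $t>0$. The worst-case expected excess risk of $\hat f_\omega$ then has order*

$$n^{-\frac{1+\alpha}{2+\alpha+\alpha\rho+2\rho}}.$$

Under the same assumptions, unweighted ERM attains $n^{-(1+\alpha)/(2+\alpha+\alpha\rho)}$ [2]. Weighting by the exact margin therefore worsens the exponent for every $\alpha>0$ and $\rho\in(0,1)$.

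**Remark 1 (Relation to the bounds of [1]).** The classes in the lower bound of Theorem 4.1 are finite, with VC dimension of order $n^{\rho/(1+\rho)}$. The upper bound of [1] applies to them and gives $\tilde O(r(1)/c)$. Their analysis is thus nearly tight for their estimator when $c\ge\sqrt{r(1)}$, and the improvement comes from changing the weight. Their optimality claim concerns the worst class of a given VC dimension, so it is not contradicted.

### 4.2 Heteroscedastic regression

For $\lambda>0$, let $\hat f_{w,\lambda}$ minimize $P_n[w(y-f)^2]+\lambda\|f\|_H^2$ over all of $H$.

**Theorem 4.4 (Risk bound for regression).** *Let $q=1+2s/d$. For every $P\in\mathcal R_\gamma$ and every measurable $w$ with values in $[0,1]$,*

$$\mathbb E\,P\big[w(\hat f_w-f^*)^2\big]\lesssim n^{-\theta}\big(1+\|w/\omega^\theta\|_{L_q(P)}\big).$$

*In particular, $w=\omega^\theta$ gives*

$$\mathbb E\,P\big[\omega^\theta(\hat f_w-f^*)^2\big]\lesssim n^{-\theta},\qquad\mathbb E\sup_c\frac{\mathcal E_c(\hat f_w)}{r(c)}\lesssim1.\tag{5}$$

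*The bounds (5) also hold for $\hat f_{w,\lambda}$ with $w=\omega^\theta$ and $\lambda=n^{-\theta}$.*

The constants do not depend on $\gamma$, and the noise needs only a second moment. The theorem also covers estimated weights. If $\hat\omega\le1$ comes from an independent sample and $P(\hat\omega/\omega)^{2s/d}\lesssim1$, then (5) holds with $\hat\omega$ in place of $\omega$, both in the weight and in the level sets.

**Theorem 4.5 (Risk of a weight rule in regression).** *Let $n\ge n_0(s,d)$. Let $\varphi$ be any weight rule, and put $\Lambda=\sup_{t\in[\gamma,1]}\varphi(t)r(t)$. For every $c\in[\gamma,1]$,*

$$\sup_{\mathcal R_\gamma}\mathbb E\,\mathcal E_c(\hat f_\varphi)\asymp\sup_{u\in[c,1]}\min\Big\{1,\frac{\Lambda}{\varphi(u)}\Big\}.$$

*The lower bound holds with uniform design, two variance values, and either Gaussian or bounded noise. The minimax value of $\mathbb E\,\mathcal E_c$ over $\mathcal R_\gamma$ has order $r(c)$.*

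**Remark 2 (On the choice of weights).** Suppose $n\gamma\to\infty$. By Theorem 4.5, a rule is minimax up to constants at all levels if and only if $\varphi(t)\asymp t^\theta$ after normalization. For $s=d=1$ this is the weight $\sigma^{-4/3}$, and for $s=2$, $d=1$ it is $\sigma^{-8/5}$.

At $\gamma=n^{-\theta}$, exact inverse-variance weights have worst-case excess risk of constant order. Unweighted ERM attains the minimax rate $n^{-\theta(1-\theta)}$ on the same model.

Changing the amount of regularization does not remove the polynomial loss.

**Theorem 4.6 (No penalty repairs inverse-variance weights).** *Let $n\ge n_0(s,d)$ and $\gamma\ge n^{-\theta}$. Take uniform design and Gaussian noise, with $\omega=1$ on $\{x^1<1/2\}$ and $\omega=\gamma$ elsewhere. For every $\lambda>0$,*

$$\max_{c\in\{\gamma,1\}}\ \sup_{f^*\in\mathcal F}\frac{\mathbb E\,\mathcal E_c(\hat f_{\omega,\lambda})}{r(c)}\gtrsim\gamma^{-(1-\theta)^2}.$$

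## 5 Discussion, Limitation, and Future Work

In both models, the best rule weights each level by the reciprocal of its minimax risk. The exponent used in [1] is the limit as $\rho\to0$ or $s\to\infty$. In the parametrization $\sigma^{2\beta-2}$ of [9], the regression rule is $\beta=d/(2s+d)$. For rough classes this approaches their empirical recommendation $\beta=1/2$, although we prove nothing about neural networks.

The benchmark $r(c)$ is a worst case over distributions, so it does not exploit a small value of $P(\omega\ge c)$. The classification lower bounds use constructed classes, and a particular class may avoid the logarithm. Theorem 4.2 does not cover penalties, or weights that depend on the training sample itself. Finally, the exponent $\theta$ depends on the class, and we have not studied how to select it from data.

## References

[1] Y. Zhang, J. Lin, F. Li, S. Zheng, A. Raj, A. Schneider, Y. Nevmyvaka. Reweighting improves conditional risk bounds. *TMLR*; arXiv:2501.02353.

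[2] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* 32, 2004.

[3] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.

[4] S. Hanneke, H. Wang, M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416.

[5] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[6] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.* 42, 2014.

[7] C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* 51, 2023.

[8] J. Long. A note on parameter estimation for misspecified regression models with heteroskedastic errors. arXiv:1509.05810.

[9] M. Seitzer, A. Tavakoli, D. Antić, G. Martius. On the pitfalls of heteroscedastic uncertainty estimation with probabilistic neural networks. *ICLR*, 2022.

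[10] B. Silverman. Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 1984.

[11] E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.

[12] H. Sun, E. Chzhen, L. Ganassali, G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198.

[13] A. Agarwal, T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

[14] Y. Li, H. Zhang, Q. Lin. Kernel interpolation generalizes poorly. *Biometrika* 111, 2024.

[15] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[16] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.

[17] R. Adams, J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

[18] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

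## A Proofs and Discussions

Lemmas 1–5 are stated and proved in Appendix B. In classification, write

$$h_f=\ell(f;z)-\ell(f^*;z)=yf^*(x)\mathbf 1\{f\ne f^*\},\qquad Z(v)=\sup_{f\in\mathcal F}\big\{\tfrac12P(vh_f)-P_n(vh_f)\big\}.$$

Then $\mathbb E[h_f\mid x]=\omega\mathbf 1\{f\ne f^*\}$ and $Z(v)\ge0$.

The classification examples share the same parts. A *noisy atom* of level $t\in[n^{-1/2},1/2]$ is a point with margin $t$ and mass $1/(8nt^2)$. Put

$$\delta(t)=r(t)/t=(nt^2)^{-1/(1+\rho)}\le1.$$

A *block* of level $t$ is a set of $\lceil\delta(t)^{-\rho}\rceil$ noisy atoms of that level. It satisfies

$$\frac{\delta(t)}8\le P(\text{block})\le\frac{\delta(t)}4,\qquad\sum_{x\in\text{block}}\frac1{\omega(x)}\ge n\,r(t).\tag{6}$$

Since $\delta(t_{j+1})\ge2\delta(t_j)$, we have the following fact.

$(*)$ *A union of blocks, at most one of each level $t_1,\dots,t_m$, has mass at most $1/2$. For every $\delta\le1$, its subsets are covered by $\exp(C\delta^{-\rho})$ brackets of size $\delta$, where $C=C(\rho)$.*

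Indeed, the blocks with $\delta(t_j)\le\delta$ have total mass at most $\delta$. The remaining blocks contain $O(\delta^{-\rho})$ atoms, and we enumerate their subsets.

In each example, the leftover mass is placed on a point of margin 1 at which all hypotheses equal 1.

### A.1 Proof of Theorem 4.1

*Upper bound.* Let $S_j=\{t_j\le\omega<2t_j\}$, with $\{\omega=1\}$ added to $S_1$. Let $w=\varphi(\omega)$ and $v_j=w\mathbf 1_{S_j}/\varphi(2t_j)$, where $0/0=0$. Since $P_n(wh_{\hat f_\varphi})\le0$, Lemma 1 gives

$$\mathbb E\,P(wh_{\hat f_\varphi})\le2\sum_j\varphi(2t_j)\,\mathbb EZ(v_j)\lesssim\sum_j\varphi(2t_j)r(t_j)\le4\Lambda.\tag{7}$$

The last step uses $r(t_j)\le2r(t_{j-1})$ and $\varphi(1)\le2\varphi(1/2)$.

Let $M$ be the right-hand side of the theorem. Every $u\in[c,1]$ satisfies $u\le M$ or $\Lambda\le M\varphi(u)$, so $u\le M(1+u\varphi(u)/\Lambda)$. Set $u=\omega(x)$ and integrate over $\{\hat f_\varphi\ne f^*,\ \omega\ge c\}$. By (7), $\mathbb E\,\mathcal E_c(\hat f_\varphi)\lesssim M$.

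*Lower bound.* Fix $u\in[c,1]$. Let $B$ consist of one block of each level $t_j$. Add a point $x_0$ with margin $u$ and mass

$$\pi=\frac{\kappa_0}2\min\Big\{1,\frac{\Lambda}{u\varphi(u)}\Big\},$$

where $\kappa_0$ comes from Lemma 2. Let $\mathcal F$ consist of $f^*\equiv1$ and all $f$ with $f(x_0)=-1$ and arbitrary values on $B$. By $(*)$, this pair is in $\mathcal C_\gamma$.

By (6), $\sum_{x\in B}w(x)/\omega(x)\ge n\Lambda$, while $n\pi u\varphi(u)<\kappa_0n\Lambda$. So Lemma 2 applies with $S=\{x_0\}$. With probability at least $p_0$, the function $f^*$ is not a minimizer. Every minimizer then errs at $x_0$ and has $\mathcal E_c\ge\pi u$. ∎

### A.2 Proof of Theorem 4.2

We have $\mathcal E_c(f)/r(c)\le P(\omega^\theta h_f)/r(1)$ for all $c$. The upper bound therefore follows from (7) with $\Lambda=m\,r(1)$.

For the lower bound, put $k=\lfloor m/2\rfloor$ and $M=\lfloor\kappa_0k\rfloor$. For $j\le k$, let $S_j$ be a union of $M$ blocks of level $t_j$. The total mass of these sets is

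$$T\le M\delta(t_k)\le m2^{-m/2}\le1.$$

The class $\mathcal F$ contains $f^*\equiv1$ and every $f$ of the following form. For some $i$, the function equals $-1$ on all of $S_i$. For each $j\ne i$, the set $\{f=-1\}\cap S_j$ is an arbitrary subset of a single block.

We check (3). If $\delta\ge T$, one bracket suffices. If $\delta<T$, enumerate $i$ and the chosen blocks and apply $(*)$. This gives

$$\log N_{[\,]}(\delta)\le\log(1+kM^k)+C\delta^{-\rho}\lesssim\delta^{-\rho},$$

because $m\log m\lesssim(2^{m/2}/m)^\rho\le\delta^{-\rho}$. The constants depend only on $\rho$.

Now fix $w>0$. Put $V_j=\sum_{x\in S_j}w(x)/t_j$, and let $i$ minimize $V_j$. From each $S_j$ with $j\ne i$, take the block of largest total weight, and let $B$ be the union of these blocks. Then

$$\kappa_0\sum_{x\in B}\frac{w(x)}{\omega(x)}\ge\frac{\kappa_0(k-1)}MV_i\ge\frac{V_i}2,\qquad n\,P(w\omega\mathbf 1_{S_i})=\frac{V_i}8.$$

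By Lemma 2, with probability at least $p_0$ the function $f^*$ is not a minimizer. Every other member of $\mathcal F$ errs on the whole of some $S_j$. By (6), it has $\mathcal E_{t_j}\ge Mr(t_j)/8\gtrsim m\,r(t_j)$. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 1

*Theorem 4.3.* Let $Z_j=Z(\mathbf 1\{\omega\ge t_j\})$ and $Y=\max_jZ_j/r(t_j)$. We have $nt_jr(t_j)=\delta(t_j)^{-\rho}\ge2^{\rho(m-j)}$. Summing the tail bounds of Lemma 1 over $j$ therefore gives $\mathbb EY\lesssim1$.

Since $L_j(f^*)-\min_gL_j(g)\le Z_j$, the objective in (4) is at most $Y$ at $f^*$, and hence at $\tilde f$. Thus

$$\tfrac12\mathcal E_{t_j}(\tilde f)\le Z_j+L_j(\tilde f)-L_j(f^*)\le2Y\,r(t_j).$$

For $c\in[t_j,2t_j]$, use $\mathcal E_c\le\mathcal E_{t_j}$ and $r(t_j)\le2r(c)$.

For the lower bound, take one block of level $c$ and let $\mathcal F$ contain all its labelings. Changing $f^*$ at one atom gives two sample laws with Kullback–Leibler divergence $\frac1{8c}\log\frac{1+c}{1-c}\le\frac13$. Assouad's lemma gives risk $\gtrsim c\,P(\text{block})\gtrsim r(c)$. ∎

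*Corollary 1.* Put $u=r(1)^{1/(2+\alpha)}$, so the claimed rate is $u^{1+\alpha}$. Lemma 1 with $v=\omega$ and $t=1$ gives $\mathbb E\,P(\omega h_{\hat f_\omega})\lesssim r(1)$. Splitting at margin $u$, the expected excess risk is

$$\lesssim uP(\omega\le u)+r(1)/u\lesssim u^{1+\alpha}.$$

For the lower bound, use the class of A.1 with only the block of level $1/2$. Give $x_0$ margin $u$ and mass $\kappa_0u^\alpha/4$. The noise condition holds because every other point has margin at least $1/2$. We have $nP(\omega^2\mathbf 1_{\{x_0\}})=\kappa_0nr(1)/4$, and the block has at least $nr(1)/2$ atoms. Lemma 2 then gives excess risk at least $\kappa_0u^{1+\alpha}/4$ with probability at least $p_0$. ∎

### A.4 Proof of Theorem 4.4

From now on let $a=d/(2s)$. Then $\theta(1+a)=1$ and $q=(1+a)/a$. Write $\Delta=\hat f_w-f^*$, $\varepsilon=y-f^*(x)$ and $W=\|w/\omega^\theta\|_{L_q(P)}$. We may assume $W>0$.

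Apply Lemma 3 with $\mu=wP_n$ and $\lambda=Wn^{-\theta}$. Let $(e_i)$ be an orthonormal basis of $H$ for the squared norm $P_n(wg^2)+\lambda\|g\|_H^2$, so that $K=\sum_ie_i^2$. Put $Q^2=\sum_i(P_n(w\varepsilon e_i))^2$.

Optimality of $\hat f_w$, Cauchy–Schwarz and $\|\Delta\|_H\le2$ give

$$P_n(w\Delta^2)\le2P_n(w\varepsilon\Delta)\le2Q\sqrt{P_n(w\Delta^2)+4\lambda}.$$

Hence $P_n(w\Delta^2)\le4Q^2+4\lambda$. By Hölder's inequality and Lemma 3,

$$\begin{aligned}\mathbb E[Q^2\mid x_{1:n}]&=\frac1nP_n\Big(\frac{w^2K}{\omega}\Big)\le\frac1n\Big(\int K^{1/(1-a)}d\mu\Big)^{1-a}\big(P_n(w/\omega^\theta)^q\big)^a\\&\lesssim\frac{\lambda^{-a}}n\big(P_n(w/\omega^\theta)^q\big)^a.\end{aligned}\tag{8}$$

Jensen's inequality gives $\mathbb EQ^2\lesssim\lambda^{-a}W^{1+a}/n=\lambda$. Lemma 4 transfers the bound from $P_n$ to $P$ at a cost $O(n^{-\theta})$. The second bound in (5) follows from $\mathcal E_c\le c^{-\theta}P(\omega^\theta\Delta^2)$.

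For the penalized estimator, let $\Delta$ denote its error. Its first-order condition gives

$$P_n(w\Delta^2)+\lambda\|\Delta\|_H^2=P_n(w\varepsilon\Delta)-\lambda\langle f^*,\Delta\rangle_H.$$

By Cauchy–Schwarz, the left side is at most $(Q+\sqrt\lambda)^2$. When $w=\omega^\theta$, (8) bounds its conditional expectation by $O(\lambda)$ for every design. In particular $\mathbb E[\|\Delta\|_H^2\mid x_{1:n}]\lesssim1$, and Lemma 4 applies again. ∎

### A.5 Proof of Theorem 4.5

*Upper bound.* Rescale $\varphi$ so that $\Lambda=n^{-\theta}$. Then $\varphi(\omega)\le\omega^\theta$, and Theorem 4.4 gives $\inf_{u\ge c}\varphi(u)\cdot\mathbb E\,\mathcal E_c\lesssim\Lambda$. Also $\mathcal E_c\lesssim1$, because $\mathcal F$ is uniformly bounded.

*Lower bound.* We use the notation of Lemma 5. Fix $u\ge c$, and choose $t$ with $\varphi(t)r(t)\ge\Lambda/2$. Put $\tau=\min\{1,\Lambda/\varphi(u)\}$, and note that $\tau\ge r(u)\ge1/n$.

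Take uniform design, $\omega=t$ on $L$, $\omega=u$ on $U$, and $y=f^*(x)+\xi/\sqrt{\omega(x)}$. The target is $f^*=g_{b'}$, where $b'$ is the largest dyadic number with $b'^{\,2s}\le\kappa'\tau$. The small constant $\kappa'$ is chosen last.

Write $\hat f=\hat f_\varphi$ and $\Delta=\hat f-f^*$. The program (1) is convex and strictly feasible. So there is a multiplier $\hat\lambda\ge0$ with

$$P_n[\varphi(\omega)(y-\hat f)v]=\hat\lambda\langle\hat f,v\rangle_H\qquad\text{for all }v\in H.\tag{9}$$

*Step 1: the noise on $L$ forces a large multiplier.* Let $b$ be the largest dyadic number not exceeding $\kappa(nt)^{-1/(2s+d)}$, for a small constant $\kappa$. Then $nb^d\ge1$ when $n\ge n_0$. Put $\zeta=b^{s-d/2}(nt)^{-1/2}$.

By Lemma 5(c,d) and the Paley–Zygmund and Markov inequalities, there is an event $E$ of probability $p\gtrsim1$ on which

$$P_n(\xi v_b)/\sqrt t\gtrsim\zeta,\qquad D(v_b)\lesssim b^s/\sqrt n.$$

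These constants do not depend on $\kappa$. The event does not involve the noise on $U$.

Use $v=v_b$ in (9). Since $f^*=0$ on $L$ and $\langle\hat f,v_b\rangle_H\le1$, Lemma 5(b) gives

$$\hat\lambda\ge\varphi(t)\big[P_n(\xi v_b)/\sqrt t-Cb^{2s}-D(v_b)\big].$$

We have $b^{2s}\le\kappa^{s+d/2}\zeta$ and $b^s/\sqrt n\le\kappa^{d/2}\zeta$. Fix $\kappa$ small enough. Then $\zeta\asymp r(t)$, and $\hat\lambda\gtrsim\Lambda$ on $E$.

*Step 2: a large multiplier forces an error on $U$.* Given the design and the variables defining $E$, the sum $P_n(\xi f^*)$ is symmetric. So with probability at least $p/4$, the event $E$ occurs together with

$$P_n(\xi f^*)\le0,\qquad D(f^*)\lesssim b'^{\,s}/\sqrt n.$$

On this event, (9) with $v=f^*$ and Lemma 5(b) give

$$\hat\lambda\langle\hat f,f^*\rangle_H\le\varphi(u)\,|P_n(\Delta f^*)|\lesssim\varphi(u)\big(b'^{\,2s}+b'^{\,s}/\sqrt n\big)\lesssim\sqrt{\kappa'}\,\varphi(u)\tau\le\sqrt{\kappa'}\,\Lambda.$$

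For small $\kappa'$, Step 1 now implies $\langle\hat f,f^*\rangle_H\le1/2$. Since $\|f^*\|_H=1$, we get $|\langle\Delta,f^*\rangle_H|\ge1/2$. By Lemma 5(a),

$$\mathcal E_c(\hat f)\ge\|\Delta\mathbf 1_U\|_2^2\gtrsim b'^{\,2s}\gtrsim\tau.$$

*The minimax value.* The upper bound is (5). For the classical lower bound, take $\omega\equiv c$, Gaussian noise, and all sign choices in (10) with $b^{2s+d}\asymp1/(nc)$. Neighboring choices have Kullback–Leibler divergence $O(ncb^{2s+d})=O(1)$. Assouad's lemma gives risk $\gtrsim b^{2s}\asymp r(c)$. ∎

### A.6 Proof of Theorem 4.6

Define the operator $\Sigma$ on $H$ by $\langle f,\Sigma g\rangle_H=P_n(\omega fg)$. Given the design, the error $\hat f_{\omega,\lambda}-f^*$ has mean and covariance

$$\bar\Delta=-\lambda(\Sigma+\lambda)^{-1}f^*,\qquad n^{-1}\Sigma(\Sigma+\lambda)^{-2}.$$

Put $\lambda_0=n^{-\theta}\gamma^{\theta(1-\theta)}$. Then

$$\lambda_0/\gamma=r(\gamma)\gamma^{-(1-\theta)^2}\in[n^{-\theta},1],\qquad\lambda_0^{-a}/n=r(1)\gamma^{-(1-\theta)^2},\qquad n\lambda_0\ge n^{(1-\theta)(1-\theta^2)}.$$

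*Case $\lambda\ge\lambda_0$.* Take $f^*=g_b$ with $b^{2s}\asymp\lambda_0/\gamma$. Pair the identity $(\Sigma+\lambda)\bar\Delta=-\lambda g_b$ with $g_b$. Using $\|\bar\Delta\|_H\le1$ and Lemma 5(a,b),

$$1\le|\langle\bar\Delta,g_b\rangle_H|+\frac\gamma{\lambda_0}|P_n(\bar\Delta g_b)|\lesssim b^{-s}\|\bar\Delta\mathbf 1_U\|_2+b^{-2s}D(g_b).$$

By Lemma 5(c), the last term has expectation $O(n^{-(1-\theta)/2})$. For large $n$, Jensen's inequality gives $\mathbb E\,\mathcal E_\gamma\gtrsim b^{2s}\asymp\lambda_0/\gamma$.

*Case $\lambda\le\lambda_0$.* Take $f^*=0$ and write $\hat f=\hat f_{\omega,\lambda}$. The covariance decreases with $\lambda$ in the positive semidefinite order, an observation also used in [14]. It therefore suffices to treat $\lambda=\lambda_0$.

Choose $b^{2s}\asymp\lambda_0$. For large $n$ we have $nb^d\ge nb^{2s}\ge1$. The first-order condition and Lemma 5(a,b) give

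$$P_n(\xi v_b)=P_n(\hat fv_b)+\lambda_0\langle\hat f,v_b\rangle_H\lesssim b^s\|\hat f\mathbf 1_L\|_2+\|\hat f\|_HD(v_b).$$

The left side has expectation of order $b^{s-d/2}n^{-1/2}$. Apply Lemma 3 and Hölder's inequality to $\mu=\omega P_n$, which has mass at most 1. This gives

$$\mathbb E[\|\hat f\|_H^2\mid x_{1:n}]\le\frac{\mathrm{tr}\,\Sigma(\Sigma+\lambda_0)^{-1}}{n\lambda_0}=\frac{\int K\,d\mu}{n\lambda_0}\lesssim\frac{b^{-d}}{n\lambda_0}.$$

So $\mathbb E[\|\hat f\|_HD(v_b)]\lesssim(n\lambda_0)^{-1/2}\,b^{s-d/2}n^{-1/2}$, which is negligible for large $n$. Hence $\mathbb E\,\mathcal E_1\gtrsim b^{-d}/n\asymp\lambda_0^{-a}/n$. ∎

## B Technical Lemmas

We use two standard results on empirical processes. Let $\mathcal H$ be a countable class with $|g|\le1$ and $Pg^2\le\varsigma^2$ for all $g\in\mathcal H$. Put $X=\sup_{g\in\mathcal H}|(P_n-P)g|$ and $J=\int_0^\varsigma\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal H,L_2(P))}\,d\epsilon$. By [15, Lemma 3.4.2] and [16] respectively,

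$$\mathbb EX\lesssim\frac J{\sqrt n}+\frac{J^2}{n\varsigma^2},\qquad\Pr(X\ge\mathbb EX+\eta)\le\exp\Big(-\frac{n\eta^2}{C(\varsigma^2+\mathbb EX+\eta)}\Big).$$

**Lemma 1.** *Assume (3) and $f^*\in\mathcal F$. Let $t\in[n^{-1/2},1]$ and $0\le v\le\min\{1,\omega/t\}$. There is a constant $C$ such that $\Pr(Z(v)>\eta)\le Ce^{-nt\eta/C}$ for all $\eta\ge Cr(t)$. In particular, $\mathbb EZ(v)\lesssim r(t)$.*

*Proof.* We have $P(vh_f)^2\le P(vh_f)/t$. The functions $vh_f$ have $L_2$ bracketing entropy at most $A\epsilon^{-2\rho}$.

For $k\ge0$, let $X_k$ be the supremum above over those $vh_f$ with $P(vh_f)\le2^k\eta$. Put $\varsigma^2=2^k\eta/t$. The first inequality, applied with radius $\min\{\varsigma,1\}$, gives

$$\mathbb EX_k\lesssim\frac{\varsigma^{1-\rho}}{\sqrt n}+\frac{\varsigma^{-2\rho}}n\lesssim\sqrt{2^k\eta\,r(t)}.$$

Here we used $r(t)^{1+\rho}=t^{\rho-1}/n$. So $\mathbb EX_k\le2^k\eta/8$ when $C$ is large. The second inequality then gives $\Pr(X_k\ge2^k\eta/4)\le e^{-2^knt\eta/C}$.

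If none of these events occurs, then $\frac12P(vh_f)-P_n(vh_f)$ is at most $\eta/4$ when $P(vh_f)\le\eta$, and at most 0 otherwise. Sum over $k$, using $ntr(t)\ge1$. ∎

**Lemma 2.** *There are universal constants $\kappa_0,p_0\in(0,1)$ with the following property. Let $f^*\equiv1$, let $B$ be a finite set of noisy atoms, and let $S$ be disjoint from $B$. Let $w\ge0$ satisfy*

$$nP(w\omega\mathbf 1_S)<\kappa_0V,\qquad V=\sum_{x\in B}w(x)/\omega(x).$$

*With probability at least $p_0$, some $f$ with $S\subseteq\{f=-1\}\subseteq S\cup B$ has strictly smaller weighted empirical risk than $f^*$.*

*Proof.* For an atom $x$ of level $t$, let $T_x=\sum_iy_i\mathbf 1\{x_i=x\}$ and $N=1/(8t^2)\ge1/2$. Then $\mathbb ET_x^2\le N+N^2t^2\le t^{-2}$.

Let $P'$ be the law in which the label at $x$ is a fair sign. Under $P'$, the variable $T_x$ is symmetric, with second moment $N$ and fourth moment at most $N+3N^2$. By Paley–Zygmund, the event $E_x=\{T_x\le-\sqrt{N/2}\}$ has probability $\gtrsim1$ under $P'$. By Cauchy–Schwarz,

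$$P'^{\,n}(E_x)^2\le P^n(E_x)\Big(1+\frac1{8n(1-t^2)}\Big)^n\le e\,P^n(E_x).$$

So $G_x=\max\{-T_x,0\}$ has both $L_1$ and $L_2$ norms of order $1/t$.

Let $G=\sum_{x\in B}w(x)G_x$. This is the gain from flipping the atoms with $T_x<0$. By the triangle inequality in $L_2$ and Paley–Zygmund, $\Pr(G\ge\kappa V)\ge p$ for universal $\kappa,p\in(0,1)$.

The cost of flipping $S$ is $\sum_iw(x_i)y_i\mathbf 1_S(x_i)$. Generate each label in $S$ as 1 with probability $\omega(x_i)$, and as a fair sign otherwise. The cost then splits as $C_1+C_2$. The first part is nonnegative, with mean less than $\kappa_0V$. The second is symmetric given the design and the labels in $B$.

Thus, with probability at least $p/2-p/4$, we have $G\ge\kappa V$, $C_2\le0$ and $C_1\le4\kappa_0V/p$. Take $\kappa_0=\kappa p/8$ and $p_0=p/4$. ∎

For the remaining lemmas, put $\nu=2s-d\ge1$. We use the following standard facts [17, 18].

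- $H$ embeds continuously in the Hölder space $C^{1/4}$. Its norm is equivalent to the $L_2$ norm plus the $L_2$ norms of the derivatives of order $s$.
- For a subcube $I$ of side $b$, there is a linear map $T_I$ into the polynomials of degree less than $s$ with $\sup_I|g-T_Ig|^2\lesssim b^\nu\|g\|_H^2$.
- The unit ball of $H$ has sup-norm metric entropy $O(\delta^{-d/s})$ at scale $\delta$.

**Lemma 3 (Leverage scores under an arbitrary measure).** *Let $\mu$ be a finite Borel measure on $[0,1]^d$, let $\lambda>0$, and define*

$$K(x)=\sup\Big\{g(x)^2:\int g^2d\mu+\lambda\|g\|_H^2\le1\Big\}.$$

*With $a=d/(2s)$,*

$$\int K^{1/(1-a)}\,d\mu\lesssim\lambda^{-a/(1-a)}.$$

*Proof.* Replacing $\mu$ by $\mu/\lambda$, we may assume $\lambda=1$. Let $(e_i)$ be an orthonormal basis of $H$ for $\|g\|_\mu^2=\int g^2d\mu+\|g\|_H^2$. Then $K=\sum_ie_i^2$, and $0<K\le C_0$ by the embedding.

For $k\ge0$, let

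$$A_k=\{C_02^{-(k+1)\nu}<K\le C_02^{-k\nu}\}.$$

Use nested dyadic partitions of $[0,1]^d$, and let $\mathcal I_k$ be the set of cubes of side $2^{-k}$ that meet $A_k$. On $A_k$ we have $K^{1/(1-a)}=K\cdot K^{d/\nu}\lesssim2^{-kd}K$. Writing $|I|$ for volume,

$$\int K^{1/(1-a)}d\mu\lesssim\sum_k\sum_{I\in\mathcal I_k}|I|\int_{A_k\cap I}K\,d\mu.$$

We show that each inner integral is bounded, and that the volumes have bounded sum.

*The inner integrals.* Let $E=A_k\cap I$. Divide $I$ into $2^{ld}$ equal cubes, and let $T$ apply the polynomial approximation on each. Let $\Pi$ be the orthogonal projection of $L_2(\mu|_E)$ onto these piecewise polynomials. With norms taken in $L_2(\mu|_E)$,

$$\int_EK\,d\mu=\sum_i\|\Pi e_i\|^2+\sum_i\|e_i-\Pi e_i\|^2.$$

Restriction from $(H,\|\cdot\|_\mu)$ to $L_2(\mu|_E)$ is a contraction. So the first sum is at most $\operatorname{rank}\Pi\lesssim2^{ld}$.

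The second sum is at most $\int_E\sum_i(e_i-Te_i)^2d\mu$. At a point $x$, this integrand is the squared norm of the functional $g\mapsto(g-Tg)(x)$. On $E$ it is therefore $\lesssim2^{-(k+l)\nu}\lesssim2^{-l\nu}K(x)$. For a large constant $l$, the second sum is at most $\frac12\int_EK\,d\mu$. Hence $\int_EK\,d\mu\lesssim1$.

*The volumes.* Fix $I\in\mathcal I_k$ and $x\in I\cap A_k$. Choose $g$ with $\|g\|_\mu=1$ and $g(x)^2=K(x)$. Then $g^2\le K$ everywhere, and $M=\sup_I|g|$ satisfies $M^2>C_02^{-(k+1)\nu}$.

Rescale $I$ to the unit cube and divide $g$ by $M$. The resulting function has supremum norm 1. Its derivatives of order $s$ have squared $L_2$ norm at most $2^{-k\nu}/M^2\lesssim1$. So its $H$ norm, and hence its Hölder norm, is bounded by a constant.

Consequently, for a constant integer $l'$, there is a dyadic cube $J(I)\subseteq I$ of side $2^{-k-l'}$ on which

$$K\ge g^2\ge M^2/4>C_02^{-(k+3)\nu}.$$

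Let $k'\ge k+l'+3$. The cube $J(I)$ does not meet $A_{k'}$, so it contains no cube of $\mathcal I_{k'}$. By nesting, it is disjoint from all of them. Thus the cubes $J(I)$ are pairwise disjoint as $k$ ranges over one residue class modulo $l'+3$. It follows that

$$\sum_k\sum_{I\in\mathcal I_k}|I|\le(l'+3)\,2^{l'd}.\qquad∎$$

**Lemma 4.** *For any design law and any $0\le w\le1$, there is a function $\Upsilon\ge0$ of $x_{1:n}$ with $\mathbb E\Upsilon\lesssim n^{-\theta}$ such that*

$$P(wg^2)\le8P_n(wg^2)+\Upsilon\|g\|_H^2\qquad\text{for all }g\in H.$$

*Proof.* By homogeneity, assume $\|g\|_H=1$. Take a sup-norm $\delta$-net of the unit ball with log-cardinality $O(\delta^{-2a})$. For each $g'$ in the net, Bernstein's inequality gives

$$\Pr\big(P(wg'^2)-2P_n(wg'^2)>\eta\big)\le e^{-n\eta/C}.$$

Let $Y$ be the positive part of the largest of these differences. Then $\mathbb EY\lesssim\delta^{-2a}/n$. Passing from $g$ to the net and back gives $P(wg^2)\le8P_n(wg^2)+2Y+10\delta^2$. Take $\delta^2=n^{-\theta}$. ∎

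For the last lemma, let $x$ be uniform on the cube, and let $\xi$ be an independent standard Gaussian or Rademacher variable. Let $L=\{x^1<1/2\}$ and let $U$ be its complement. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ and put $\psi=\partial_1^s\chi$.

For a dyadic $b\le1/2$ and $S\in\{L,U\}$, consider

$$v=\beta b^s\sum_{I\subseteq S}\epsilon_I\psi_I,\qquad\epsilon_I\in\{\pm1\}.\tag{10}$$

The sum runs over dyadic cubes of side $b$, and $\psi_I$ is $\psi$ with its argument rescaled to $I$. The factor $\beta\asymp1$ makes $\|v\|_H=1$ and does not depend on the signs.

Let $g_b$ be (10) with $S=U$ and all signs positive. Let $v_b$ be (10) with $S=L$ and $\epsilon_I$ the sign of $X_I=\sum_i\xi_i\psi_I(x_i)$, with ties broken by fair coins. Define $D(v)=\sup_{\|f\|_H\le1}|(P_n-P)(fv)|$.

**Lemma 5 (Test functions).** *Let $v\in\{g_b,v_b\}$, let $S$ be the corresponding half of the cube, and let $f\in H$.*

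*(a) $|\langle f,v\rangle_H|\lesssim b^{-s}\|f\mathbf 1_S\|_2$.*

*(b) $|P(fv)|\lesssim\min\{b^s\|f\mathbf 1_S\|_2,\ b^{2s}\|f\|_H\}$.*

*(c) $\mathbb ED(v)^2\lesssim b^{2s}/n$.*

*(d) If $nb^d\ge1$, then $P_n(\xi v_b)$ is nonnegative, and its $L_1$ and $L_2$ norms both have order $b^{s-d/2}n^{-1/2}$.*

*Proof.* For (a), integrate by parts to move all derivatives onto $v$. Its derivatives of order at most $2s$ are $O(b^{-s})$ and are supported in $S$.

For (b), the first bound follows from $\|v\|_\infty\lesssim b^s$. For the second, $v=\partial_1^sV$ for a compactly supported $V$ with $\|V\|_\infty\lesssim b^{2s}$. Integrate by parts $s$ times.

For (c), the signs of $v_b$ are independent and uniform given the design, so $v_b$ is independent of the design. We may therefore treat $v$ as fixed. Let $k_x\in H$ represent evaluation at $x$. Then $D(v)=\|(P_n-P)(v(x)k_x)\|_H$, and its second moment is at most $\|v\|_\infty^2\sup_x\|k_x\|_H^2/n$.

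For (d), we have $P_n(\xi v_b)=\beta b^sn^{-1}\sum_I|X_I|$, with $b^{-d}/2$ terms. Since $nb^d\ge1$, we have $\mathbb EX_I^2\asymp nb^d$ and $\mathbb EX_I^4\lesssim(nb^d)^2$. Hölder's inequality gives $\mathbb E|X_I|\asymp\sqrt{nb^d}$. Sum over $I$, using the triangle inequality for the $L_2$ norm. ∎
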